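# A short proof of the robustness of multilevel SIF preconditioning for 2D and 3D model problems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Xin, Xia, Cauley, and Balakrishnan showed that multilevel structured incomplete factorization (SIF) never breaks down for the 5-point and 7-point Dirichlet Laplacians when the partitioning does not split mesh slices. They also found the explicit form of the preconditioner and showed that it preserves the leading singular values of the scaled off-diagonal blocks. We prove all three statements by one short induction, for any number of levels and without computing a Cholesky factor or a Schur complement. The original analysis takes the eigenvalues of a slice to be distinct. We allow repeated eigenvalues, which occur in 3D, provided that ties in the truncation are resolved consistently. A separate argument shows that positive definiteness needs no such proviso. All results are for exact arithmetic.

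**KEY WORDS:** SIF preconditioning; scaling and compression; positive definiteness; model problem; Neumann series

## 1. INTRODUCTION

A preconditioner for a symmetric positive definite (SPD) system should itself be SPD, and low-rank approximation of off-diagonal blocks can destroy this property. The structured incomplete factorization (SIF) of Xia and Xin [10], which builds on [9], scales each off-diagonal block by the inverse factors of the adjacent diagonal blocks before truncating its singular value decomposition (SVD). One such step preserves positive definiteness. In the multilevel scheme the scaling factors are themselves approximate, and the general guarantee in [10] restricts the tolerance, the number of levels, and the condition number.

Xin, Xia, Cauley, and Balakrishnan [11] removed these restrictions for the 2D and 3D discrete Laplacians. Their main result is the positive definiteness of the multilevel preconditioner (Theorem 4.2 there), together with its explicit form (Corollary 3.4) and the preservation of the leading singular values (Theorem 4.1 and Corollary 4.1). The proof uses a summation identity for Schur complements, explicit inverses of block Cholesky factors, and formulas for singular vectors. It then repeats the computation for perturbed Schur complements at two levels. The passage to more levels is indicated without details.

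We know of no other proof. The enhanced SIF method [8] and the constructions in [12, 13] are positive definite for all SPD matrices, but they produce different preconditioners. Other low-rank preconditioners are analyzed on the discrete Laplacian in [2, 4, 5].

This note makes two contributions.

1. We prove the three parts of the main result of [11] at once (Theorem 3.1). When a scaled off-diagonal block is expanded in the eigenvectors of a slice, the expansion is already an SVD, and a Neumann series shows that its terms are in order. Truncation therefore just deletes edges from scalar paths. For repeated eigenvalues, which the ordering in [11, (22)] excludes, we specify a rule for ties.

2. We show by example that singular value preservation can fail without a tie rule. Positive definiteness still holds, and it extends to all symmetric block tridiagonal matrices whose diagonal blocks have eigenvalues at least 2 and whose off-diagonal blocks have norm at most 1, as long as the partitioning does not split blocks (Theorem 4.1). This supplement is not used in the proof of Theorem 3.1.

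The tools are classical. Reduction to scalar tridiagonal matrices is the matrix decomposition method for Poisson's equation [3], and [11] uses the same eigenvectors to diagonalize its Schur complements. Entrywise comparison of inverses is standard for M-matrices [7], and it underlies the existence theory of incomplete factorizations [6]. Theorem 4.1 tracks the constant in a strengthened Cauchy–Schwarz inequality, a familiar quantity in block preconditioning [1].

Section 2 describes the scheme and the model problems, Section 3 gives the short proof, and Section 4 treats arbitrary ties. We use the following notation.

- $\sigma_k(C)$ is the $k$th largest singular value of $C$.
- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.
- $\otimes$ is the Kronecker product.

## 2. SIF PRECONDITIONING AND THE MODEL PROBLEMS

### 2.1. Review of the multilevel SIF scheme

Let $A$ be symmetric and block tridiagonal, and call its block indices $1,\dots,M$ *slices*. A binary tree describes the partitioning. The root contains all slices, and each nonleaf node $p$ is an interval of slices split into a left child $i$ and a right child $j$:

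$$
A_{pp}=\begin{pmatrix}A_{ii}&A_{ij}\\ A_{ij}^T&A_{jj}\end{pmatrix}.
$$

The last slice of $i$ and the first slice of $j$ form the *interface* of $p$.

The scheme computes matrices $\tilde A_p=\tilde L_p\tilde L_p^T$ from the leaves upward. At a leaf, $\tilde A_p=A_{pp}$. At a nonleaf node it forms the scaled block

$$
C_p=\tilde L_i^{-1}A_{ij}\tilde L_j^{-T},
$$

takes a rank-$r_p$ truncated SVD $\tilde C_p$ of $C_p$, and sets

$$
\tilde A_p=
\begin{pmatrix}\tilde L_i&\\&\tilde L_j\end{pmatrix}
\begin{pmatrix}I&\tilde C_p\\ \tilde C_p^T&I\end{pmatrix}
\begin{pmatrix}\tilde L_i^T&\\&\tilde L_j^T\end{pmatrix}. \tag{1}
$$

The scheme *breaks down* if some $\tilde A_p$ is not SPD. Otherwise the matrix at the root is the preconditioner.

We allow any square factor $\tilde L_p$, so both the Cholesky and the ULV versions in [11] are covered. The ranks may vary between nodes, as they do when set by a tolerance. We write $L_p$ for the exact Cholesky factor of $A_{pp}$.

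### 2.2. The 2D and 3D discretized problems

The model matrix is

$$
A=\operatorname{tridiag}(-I,\,T,\,-I), \tag{2}
$$

with $M$ diagonal blocks $T$ of order $\mathcal N$. Here $T-2I$ is the Dirichlet Laplacian matrix of one slice, with $\mathcal N=N$ for an $N\times M$ mesh and $\mathcal N=N^2$ for an $N\times N\times M$ mesh. The proof uses only that $T-2I$ is SPD. Fix orthonormal eigenvectors $q_k$ of $T$ and write

$$
T=\sum_{k=1}^{\mathcal N}\lambda_kq_kq_k^T,\qquad
2<\lambda_1\le\dots\le\lambda_{\mathcal N},\qquad
P_r=\sum_{k=1}^{r}q_kq_k^T .
$$

For siblings $i,j$, let $e$ be the coordinate vector of the last slice within $i$, and $f$ that of the first slice within $j$. Then

$$
A_{ij}=-ef^T\otimes I=-\sum_{k=1}^{\mathcal N}(e\otimes q_k)(f\otimes q_k)^T. \tag{3}
$$

This block has rank $\mathcal N$, so we may assume $0\le r_p\le\mathcal N$.

The matrix $\tilde C_p$ is unique unless the truncation separates equal nonzero singular values. In that case we use the following rule.

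**Tie rule.** If $-\tilde L_i^{-1}(ef^T\otimes P_{r_p})\tilde L_j^{-T}$ is one of the rank-$r_p$ truncated SVDs of $C_p$, choose it.

The proof below shows that this matrix is always one of them. It also shows that ties never occur when the $\lambda_k$ are distinct, so the rule adds no assumption to those of [11].

## 3. ROBUSTNESS OF MULTILEVEL SIF PRECONDITIONING FOR THE MODEL PROBLEMS

**Theorem 3.1.** *Apply the multilevel SIF scheme with the tie rule to the matrix (2), using any tree of slices and any ranks. Then the following hold at every node $p$.*

**(a)** *$\tilde A_p$ is obtained from $A_{pp}$ by replacing the two blocks $-I$ at the interface of $d$ by $-P_{r_d}$, for each nonleaf node $d$ of the subtree rooted at $p$.*

**(b)** *$\tilde A_p$ is SPD. Thus the scheme never breaks down.*

**(c)** *If $p$ has children $i,j$, and $k\le\mathcal N$ does not exceed any rank used strictly below $p$, then*

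$$
\sigma_k(\tilde L_i^{-1}A_{ij}\tilde L_j^{-T})=\sigma_k(L_i^{-1}A_{ij}L_j^{-T})<1 .
$$

*In particular, with a fixed rank $r$ this holds for $k=1,\dots,r$.*

*If the eigenvalues of $T$ are distinct, the tie rule is never invoked.*

*Proof.* Let $\hat A_p$ be the matrix described in (a). Expanding its blocks in the projectors $q_kq_k^T$ gives

$$
\hat A_p=\sum_k(\lambda_kI-B_{p,k})\otimes q_kq_k^T,
$$

where $B_{p,k}$ is the adjacency matrix of the path on the slices of $p$, with the edge at the interface of $d$ deleted whenever $k>r_d$. This matrix is symmetric and nonnegative with row sums at most 2, so $\|B_{p,k}\|\le2<\lambda_k$. Hence $\hat A_p$ is SPD, and

$$
\hat A_p^{-1}=\sum_kG_{p,k}\otimes q_kq_k^T,\qquad
G_{p,k}=(\lambda_kI-B_{p,k})^{-1}=\sum_{t\ge0}\frac{(B_{p,k})^t}{\lambda_k^{\,t+1}}. \tag{4}
$$

Increasing $k$ can only raise $\lambda_k$ and delete edges. So each diagonal entry of $G_{p,k}$ is positive and nonincreasing in $k$. By the term $t=0$, it decreases strictly whenever $\lambda_k$ increases.

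We prove $\tilde A_p=\hat A_p$ by induction. This is clear at a leaf. Suppose it holds for the children $i,j$ of $p$. By (3),

$$
C_p=-\sum_ku_kv_k^T,\qquad
u_k=\tilde L_i^{-1}(e\otimes q_k),\quad v_k=\tilde L_j^{-1}(f\otimes q_k). \tag{5}
$$

By (4),

$$
u_k^Tu_l=(e\otimes q_k)^T\hat A_i^{-1}(e\otimes q_l)=\delta_{kl}\,e^TG_{i,k}e,
\qquad
v_k^Tv_l=\delta_{kl}\,f^TG_{j,k}f .
$$

Thus, after normalizing the vectors, (5) is an SVD whose terms are already in nonincreasing order:

$$
\sigma_k(C_p)=\sqrt{(e^TG_{i,k}e)(f^TG_{j,k}f)},\qquad k=1,\dots,\mathcal N. \tag{6}
$$

The scheme therefore keeps the first $r_p$ terms of (5). This choice is forced unless $\lambda_{r_p}=\lambda_{r_p+1}$, and in that case it agrees with the tie rule. Hence $\tilde L_i\tilde C_p\tilde L_j^T=-ef^T\otimes P_{r_p}$, and (1) gives $\tilde A_p=\hat A_p$. This proves (a) and (b).

For $k$ as in (c), no edge is deleted in $B_{i,k}$ or $B_{j,k}$. So (6) has the same value as when all ranks equal $\mathcal N$, in which case nothing is truncated and the scaled block may be taken to be $C=L_i^{-1}A_{ij}L_j^{-T}$. Finally, $1-\sigma_k(C)$ is an eigenvalue of $\left(\begin{smallmatrix}I&C\\C^T&I\end{smallmatrix}\right)$, which is congruent to the SPD matrix $A_{pp}$. Hence $\sigma_k(C)<1$. ∎

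**Remark 1.** Formula (6) also gives the singular values explicitly. Let $g_m(\lambda)$ be the first (equally, the last) diagonal entry of the inverse of $\operatorname{tridiag}(-1,\lambda,-1)$ of order $m$. Elimination gives $g_m=1/(\lambda-g_{m-1})$ with $g_0=0$. For a fixed rank $r$,

$$
\sigma_k(C_p)=\sqrt{g_m(\lambda_k)\,g_n(\lambda_k)}.
$$

For $k\le r$, $m$ and $n$ are the numbers of slices in $i$ and $j$. For $k>r$, they are the numbers of slices in the two leaves that meet at the interface of $p$. With one level, this formula and part (a) recover Theorems 3.1 and 3.2 of [11].

## 4. ROBUSTNESS WITH ARBITRARY TIES

The proof of the result of [11] is complete. This section examines what happens when an SVD routine ignores the tie rule. The question arises in 3D, where interchanging the two directions of a slice gives $\lambda_2=\lambda_3$ for every $N\ge2$.

### 4.1. Singular values of the scaled off-diagonal blocks

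Take the $2\times2\times4$ mesh, for which $T$ has eigenvalues $4,6,6,8$. Use rank 2 and a two-level tree with one slice in each leaf. At both children of the root, the scaled block has singular values $\frac14,\frac16,\frac16,\frac18$. The left child may therefore keep the terms $k=1,2$ of (5), while the right child keeps $k=1,3$.

At the root, the vectors in (5) remain orthogonal. The nonzero singular values are

$$
g_2(4)=\tfrac4{15},\qquad
\sqrt{g_2(6)g_1(6)}=\tfrac1{\sqrt{35}}\ \text{ (twice)},\qquad
g_1(8)=\tfrac18 .
$$

The exact second singular value is $g_2(6)=\frac6{35}>\frac1{\sqrt{35}}$. Thus Theorem 3.1(c) does need a convention for ties.

### 4.2. Positive definiteness

Positive definiteness needs neither a tie rule nor common eigenvectors.

**Theorem 4.1.** *Let $A$ be symmetric and block tridiagonal. Suppose every diagonal block has all eigenvalues at least 2 and every off-diagonal block has norm at most 1. Then the multilevel SIF scheme does not break down, for any tree of slices, any ranks, and any choice of truncated SVDs.*

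*Proof.* We may assume that each leaf is a single slice. Indeed, we can subdivide the leaves and truncate nothing at the new nodes, which reproduces $A_{pp}$ at each original leaf.

Let $X_p$ and $Y_p$ be the first and last block columns of $\tilde L_p^{-1}$. We show by induction that, if $p$ has $m$ slices, then $\tilde A_p$ is SPD and

$$
\|X_p\|^2,\ \|Y_p\|^2\le\frac m{m+1},\qquad
|(X_px)^TY_py|\le\frac1m\|X_px\|\,\|Y_py\|\quad\text{for all }x,y. \tag{7}
$$

For $m=1$ this follows from the eigenvalue assumption and the Cauchy–Schwarz inequality.

Now let the children $i,j$ of $p$ have $m$ and $n$ slices, and let $R$ be the block of $A$ coupling them. Then $C_p=Y_iRX_j^T$, so

$$
\|C_p\|\le c:=\sqrt{\frac{mn}{(m+1)(n+1)}}<1 .
$$

By (1), $\tilde A_p$ is SPD. It remains to prove (7) for $p$, with $m+n$ in place of $m$.

Write $\tilde C_p=U\Sigma V^T$, omitting zero singular values, and put $D=(I-\Sigma^2)^{-1}$. Multiplication verifies that

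$$
\begin{pmatrix}I&\tilde C_p\\ \tilde C_p^T&I\end{pmatrix}^{-1}
=\begin{pmatrix}I+U(D-I)U^T&-U\Sigma DV^T\\-V\Sigma DU^T&I+V(D-I)V^T\end{pmatrix}. \tag{8}
$$

Given $x$ and $y$, set

$$
u=X_ix,\quad v=Y_jy,\quad \alpha=U^Tu,\quad\beta=V^Tv,\quad
a=\|D^{1/2}\alpha\|,\quad b=\|D^{1/2}\beta\| .
$$

The matrices $X_p^TX_p$ and $X_p^TY_p$ are corner blocks of $\tilde A_p^{-1}$. Hence (1) and (8) give

$$
\|X_px\|^2=\|u\|^2-\|\alpha\|^2+a^2,\qquad
|(X_px)^TY_py|=|\alpha^T\Sigma D\beta|\le c\,ab. \tag{9}
$$

The vector $U\alpha$ lies in the range of $C_p$, and so in the range of $Y_i$. Thus (7) for $i$ gives $\|\alpha\|^2=u^TU\alpha\le\|u\|\|\alpha\|/m$. Together with $\|D\|\le1/(1-c^2)$, this yields

$$
(1-c^2)a^2\le\|\alpha\|^2\le\|u\|^2/m^2 .
$$

Insert these bounds into the first identity of (9), using $1-c^2=\frac{m+n+1}{(m+1)(n+1)}$. We get

$$
\|X_px\|^2\le\Big(1+\frac{c^2}{m^2(1-c^2)}\Big)\|u\|^2
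=\frac{(m+1)(m+n)}{m(m+n+1)}\|u\|^2
\le\frac{m+n}{m+n+1}\|x\|^2
$$

and

$$
\|X_px\|^2\ge\big(1+(m^2-1)(1-c^2)\big)a^2=\frac{m(m+n)}{n+1}\,a^2 .
$$

Since $V\beta$ lies in the range of $X_j$, the same argument gives

$$
\frac{n(m+n)}{m+1}\,b^2\le\|Y_py\|^2\le\frac{m+n}{m+n+1}\|y\|^2 .
$$

The two upper bounds are the norm bounds in (7). The two lower bounds give $\|X_px\|\|Y_py\|\ge(m+n)\,c\,ab$, which with (9) proves the remaining inequality. ∎

**Remark 2.** The hypotheses of Theorem 4.1 hold for (2). They survive the addition of a nonnegative diagonal matrix and the passage to a principal submatrix. The theorem therefore covers the 5-point and 7-point discretizations of $-\Delta+w$, with $w\ge0$, on any finite set of points of a uniform grid with zero values outside.

## 5. CONCLUSIONS

For the model problems partitioned along slices, with ties resolved consistently, multilevel SIF deletes edges from independent scalar paths. The explicit form of the preconditioner, its positive definiteness, and the preservation of the leading singular values all follow from this observation. Inconsistent ties can change the singular values, but they cannot cause breakdown for any matrix satisfying the block tridiagonal bounds of Theorem 4.1.
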